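# Positive solutions of the loop equations and minimal models: a classification of the log-gases of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\beta>0$, we classify the solutions of the loop equations of the one-matrix model that are the moments of a real spectrum. The spectrum is the zero set of a random real entire function of bounded order with real simple zeros, whose logarithmic derivative has an exponential moment. No potential, spectral curve or genus expansion is prescribed. We prove that every such solution is a mixture of finite $\beta$-ensembles, $(2m,1)$ models and $(4k+1,2)$ models. Each of these minimal models exists and is determined by its times. In particular, pure gravity has no such solution. The result follows from a classification of Gibbs states that also allows hard walls and Fisher–Hartwig weights. For $\beta=2$, the symmetric $(2m,1)$ states are determinantal, with the kernel of the Lax pair of the Painlevé II hierarchy.

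**Contents.** 1. Introduction. 2. Log-gases of finite order and their spectral curves. 3. The Gibbs state attached to an admissible phase. 4. The case $\beta=2$ and the Lax pair of the Painlevé II hierarchy. 5. Conclusion and outlooks. Appendices A–C.

## 1 Introduction

The double scaling limits of the Hermitian one-matrix model are organized by their spectral curves. The curves $y^2\sim x^{2k+1}$ describe edges and lead to the Painlevé I hierarchy [5]. The curves $y\sim x^{2m}$ describe the merging of two cuts and lead to the Painlevé II hierarchy [7, 8, 12]. For the second family, Marchal and Cafasso [19] identified the limiting correlation functions, as formal series, with the determinantal formulae [4] of a Lax pair. The link between the two is the system of loop equations. This system has many solutions, since every traceless polynomial $2\times2$ differential system provides one. In [19] the right solution is selected by its genus expansion and its pole structure, and the article ends by proposing to study arbitrary Lax pairs. Here we ask which solutions describe real eigenvalues at all. For pure gravity the question goes back to David [14], who argued that the real solutions of Painlevé I are incompatible with the loop equations.

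Rigorous answers are recent and concern the lowest cases. Bourgade and Huang [9] proved for rational $\beta$ that the loop equations of the curves $y^2=-1$ and $y^2=x$ characterize the $\mathrm{Sine}_\beta$ and $\mathrm{Airy}_\beta$ processes. Riabov [21] extended this to all $\beta>0$ and to the Hua–Pickrell process. Assiotis [2] characterized $\mathrm{Sine}_\beta$ among the stationary finite-energy solutions of the Gibbs (DLR) equations of [15]. For $\beta=2$, see also [10, 17]. In these characterizations the curve or the density is given in advance. The points also satisfy $\sum(1+x_j^2)^{-1}<\infty$, which excludes every multicritical model.

In this article we allow any polynomial growth of the counting function and of the potential, and we prescribe no curve. Under an exponential moment condition, we show that positivity produces the spectral curve and restricts it to an explicit list. Each member of the list carries exactly one solution. Thus the $(2m,1)$ and $(4k+1,2)$ models have an intrinsic non-perturbative definition for every $\beta$, and in this class there are no other infinite models.

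The proof has two parts. First, we adapt Ameur's identity for Lagrange polynomials [1] and prove a Liouville theorem for entire functions. This step is related to Blatt's discrepancy theorem [6] and to the theory of real-rooted solutions of $f''+Pf=0$ [16]. Second, we prove uniqueness by placing the gas between two barriers in the stochastic order [20], which requires no convexity of the potential. The barriers are built by a change of variables in the spirit of [3, 22].

## 2 Log-gases of finite order and their spectral curves

### 2.1 Loop equations and Gibbs states

Fix $\beta>0$. We write $\mathbb H$ for the upper half-plane, $\Delta$ for the Vandermonde determinant, and
$$\langle z\rangle=(1+|z|^2)^{1/2},\qquad \ell(z)=\log\big(2+|z|+1/|\operatorname{Im}z|\big).$$
Let $\mathcal E$ be the set of real entire functions $\Xi$ of finite order whose zeros $x_j$ are real and simple, taken up to a constant factor. We use locally uniform convergence, with the normalization $|\Xi(i)|=1$, and we put $Y=\Xi'/\Xi$. The basic example is
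$$\Xi(z)=e^{-V(z)/2}\prod_{j=1}^N(z-x_j),\qquad V\text{ a real polynomial},\quad V(0)=0.\tag{2.1}$$

**Definition 2.1.** A probability measure on $\mathcal E$ is a *positive solution of the loop equations* if the following two conditions hold.

1. The order of $\Xi$ is bounded by a constant, and $\max_{|z-i|\le1/2}|Y(z)|$ has some finite exponential moment.
2. For all $n\ge0$ and all non-real $z_1,\dots,z_n$, the following function of $z\in\mathbb C\setminus\mathbb R$ is a polynomial:
$$P_n=\mathbb E\Big[\Big(Y(z)^2+\big(1-\tfrac2\beta\big)Y'(z)\Big)\prod_kY(z_k)+\frac2\beta\sum_k\partial_{z_k}\frac{Y(z)-Y(z_k)}{z-z_k}\prod_{l\ne k}Y(z_l)\Big].\tag{2.2}$$

For $\beta=2$ these are the non-connected loop equations of [19].

It costs little to include a one-body *weight*. This is a locally integrable function $w\ge0$, not almost everywhere zero, such that each of the ends $\pm\infty$ is of one of two kinds. Near a *closed* end, $w=0$. Near an *open* end, $w$ is positive and $C^2$, with $(\log w)^{(k)}=O(|x|^{-k})$ for $k=1,2$. Examples are $w=1$, hard walls, and products of Fisher–Hartwig singularities.

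**Definition 2.2.** For a bounded open interval $I$, write $\Xi=G_I\prod_{x_j\in I}(z-x_j)$, and let $n_I$ be the number of zeros in $I$. A probability measure on $\mathcal E$ is a *Gibbs state* if, whenever $\int_Iw>0$, the conditional density of the zeros in $I$ given $(n_I,G_I)$ is proportional to
$$|\Delta(x)|^\beta\prod_j|G_I(x_j)|^\beta w(x_j).\tag{2.3}$$

This definition involves no moment condition, and the order may be random.

**Proposition 2.1.** *Under condition 1 of Definition 2.1, condition 2 is equivalent to the Gibbs property with $w=1$.*

The proof is in Appendix A.

### 2.2 Phases

A *phase* is a function on $\mathbb H$ of one of two forms, where $\theta$ is a real polynomial of degree $d$ with $\theta(0)=0$:

- *two-sided*: $\Theta(z)=\theta(z)$;
- *one-sided*: $\Theta(z)=\theta(\sqrt z)$, with $\theta$ odd.

We say that $\Xi$ *has phase* $\Theta$ if
$$\boxed{\ \log|\Xi(z)|=\operatorname{Im}\Theta(z)+O(\ell(z)),\qquad z\in\mathbb H.\ }\tag{2.4}$$
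The phase is then unique, and $Y=-i\Theta'+O(\ell/\operatorname{Im}z)$. So $y=-i\Theta'(x)$ is the part at infinity of the spectral curve, and the coefficients of $\theta$ are the times.

**Definition 2.3.** A phase is *admissible* if $\theta$ has a positive leading coefficient and:

- in the two-sided case, both ends are open and $d=2m+1$;
- in the one-sided case, the end $+\infty$ is open, and $d=4k+3$ if the end $-\infty$ is open too.

Here $m,k\ge0$. We also count as admissible the mirror images of the one-sided case under $\Xi(z)\mapsto\Xi(-z)$, $w(x)\mapsto w(-x)$. They need no separate treatment.

For $w=1$ the admissible curves are $y\sim x^{2m}$ and $y^2\sim x^{4k+1}$. These are the $(2m,1)$ and $(4k+1,2)$ curves.

**Lemma 2.1.** *Let $\Xi\in\mathcal E$ have phase $\Theta$. Let $n(x)$ be a step function that increases by one at each zero, and put $h=\operatorname{Re}\Theta/\pi-n$ on $\mathbb R$. Then $h(x)=O(\log^2(2+|x|))$, and*
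$$Y(z)=-i\Theta'(z)+\int_{\mathbb R}\frac{h(s)\,ds}{(s-z)^2},\qquad z\in\mathbb H.\tag{2.5}$$
*In particular $\Xi$ is determined by its zeros and its phase.*

*Proof.* The function $\Phi=\log\Xi+i\Theta$ has real part $O(\ell)$, so $\Phi'=O(\ell/\operatorname{Im}z)$. Integrating along $i\to i\langle z\rangle\to\operatorname{Re}z+i\langle z\rangle\to z$ gives $\Phi=O(\ell^2)$. The boundary value of $\operatorname{Im}\Phi$ is $\pi h$ plus a constant.

Consider the two intervals of length $\langle x\rangle^{-d}$ adjacent to $x$. Cauchy's theorem on the squares above them shows that the mean of $h$ on each is $O(\log^2(2+|x|))$. On these intervals $\operatorname{Re}\Theta$ varies by $O(1)$ and $n$ is monotone, so $h(x)$ obeys the same bound. By reflection and Liouville's theorem, $\operatorname{Im}\Phi$ is the Poisson integral of its boundary values. This gives (2.5). ∎

### 2.3 Moving one eigenvalue

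Let $\kappa(x)=\langle x\rangle^{-p}$, with $p$ so large that $\int\kappa w<\infty$. Put $M=\sum_j\kappa(x_j)$ and
$$\Lambda=\Big(\int|\Xi(x)|^\beta\langle x\rangle^{-p-\beta}w(x)\,dx\Big)\Big(\sum_j|\Xi'(x_j)|^{-\beta}\langle x_j\rangle^{-p-\beta}\Big).$$

**Lemma 2.2.** *Every Gibbs state satisfies*
$$\mathbb E\Big[1_{M<\infty}\frac{\Lambda}{1+M}\Big]\le\int\kappa w.\tag{2.6}$$
*The same holds for $\Xi=G\prod_{j\le N}(z-x_j)$, where $G$ is fixed and $(x_j)$ has a density of the form (2.3) on $\mathbb R^N$. In that case the sum in $\Lambda$ runs over the $N$ free zeros.*

*Proof.* Consider the density (2.3) on an interval $I$, bounded or not. Replacing $x_j$ by $y$ multiplies its part without $w$ by $|\Xi(y)/((y-x_j)\Xi'(x_j))|^\beta$. The quantity $M_j=M-\kappa(x_j)$ does not depend on $x_j$. Exchanging the names of $x_j$ and $y$ therefore gives
$$\mathbb E\int_I\frac{\kappa(x_j)\kappa(y)}{1+M_j}\Big|\frac{\Xi(y)}{(y-x_j)\Xi'(x_j)}\Big|^\beta w(y)\,dy=\Big(\int_I\kappa w\Big)\,\mathbb E\frac{\kappa(x_j)}{1+M_j}.$$
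Sum over $j$, using $M\le1+M_j\le1+M$ and $|y-x_j|\le\langle y\rangle\langle x_j\rangle$. For a Gibbs state, let $I\uparrow\mathbb R$. ∎

### 2.4 The spectral curve of a Gibbs state

The following deterministic statement is proved in Appendix B.

**Theorem 2.1.** *Let $F\in\mathcal E$ have zeros unbounded above and below. Suppose that, for some $p,c>0$,*
$$\int_{\mathbb R}|F|^\beta\langle x\rangle^{-p}dx<\infty,\qquad |F'(x_j)|\ge c\langle x_j\rangle^{-p}\ \text{ for all }j.$$
*Then $F$ has a two-sided phase.*

We write $\mathbb P_{N,V}$ for the law of (2.1) under the density proportional to $|\Delta|^\beta\prod e^{-\beta V(x_j)/2}w(x_j)$, when this is integrable. The empty case $N=0$ is included.

**Theorem 2.2.** *Under a Gibbs state, almost surely either $\Xi$ has the form (2.1), or it has an admissible phase. If the phase is $\theta(\sqrt z)$, the zeros are bounded below. Conditionally on $(N,V)$ the law is $\mathbb P_{N,V}$. Conditionally on the phase it is again a Gibbs state.*

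*Proof.* A function with finitely many zeros has the form (2.1), so suppose there are infinitely many. Since the order is finite, (2.6) shows that almost surely both factors of $\Lambda$ are finite for some integer $p$. Zeros can accumulate only at open ends, and there $w\ge c\langle x\rangle^{-C}$.

If the zeros accumulate at both ends, Theorem 2.1 applies to $\Xi$. The polynomial $\theta$ is not zero, for otherwise $\Xi$ would be a polynomial. Since $n$ is nondecreasing, Lemma 2.1 forces an odd degree and a positive leading coefficient.

If they accumulate only at $+\infty$, divide $\Xi$ by $\prod_{x_j\le0}(z-x_j)$ and substitute $z=\zeta^2$. Theorem 2.1 applies to the resulting even function, whose polynomial $\theta$ is therefore odd. Its leading coefficient is positive as before. Hence $\Xi$ has phase $\theta(\sqrt z)$, and
$$\log|\Xi(-t^2)|=\operatorname{Im}\theta(it)+O(\log t),\qquad t\to+\infty.$$
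If $-\infty$ is open, the finiteness of the integral in $\Lambda$ excludes $d\equiv1\pmod4$.

The phase, or the pair $(N,V)$, is a function of $(n_I,G_I)$ for every $I$. Conditioning on it therefore preserves the Gibbs property. Given $(N,V)$, apply (2.3) on the event that all zeros lie in $I$, and let $I\uparrow\mathbb R$. ∎

## 3 The Gibbs state attached to an admissible phase

Fix an admissible $\Theta$. In this section the constants $c,C$ depend only on $\beta,w,\Theta$.

### 3.1 A reference configuration

Put $g=\operatorname{Im}\Theta$ on $\overline{\mathbb H}$ and $g(\bar z)=g(z)$. Admissibility implies that $g$ is bounded above on the support of $w$.

Choose a smooth increasing diffeomorphism $\mathcal N$ of $\mathbb R$ as follows. In the two-sided case, $\mathcal N=\Theta/\pi$ near both ends, and the labels are $j\in\mathbb Z$. In the one-sided case, $\mathcal N=\Theta/\pi$ near $+\infty$, $\mathcal N(x)=x$ for $x\le0$, and the labels are $j\ge1$.

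Let $\gamma_j=\mathcal N^{-1}(j)$. The counting function $n_0$ of these points is $\lfloor\mathcal N\rfloor$, or its positive part in the one-sided case. The function $h_0=\operatorname{Re}\Theta/\pi-n_0$ is bounded. On $\mathbb H$ define
$$\Xi_0(z)=\exp\Big(-i\Theta(z)+\int h_0(s)\Big[\frac1{s-z}-\frac s{1+s^2}\Big]ds\Big).$$
The argument of $\Xi_0$ on $\mathbb R$ is $-\pi n_0$. By reflection, $\Xi_0$ is a real entire function with simple zeros $\gamma_j$. The integral is $O(\ell)$, so $\Xi_0$ has phase $\Theta$. Averaging $\log|\Xi_0|$ and $\log|\Xi_0/(z-\gamma_j)|$ over circles of radius $c\langle z\rangle^{-d}$ gives
$$|\Xi_0(z)|\le C\langle z\rangle^Ce^{g(z)},\qquad|\Xi_0'(\gamma_j)|\ge c\langle\gamma_j\rangle^{-C}.\tag{3.1}$$

### 3.2 Existence

**Theorem 3.1.** *There is a Gibbs state under which*
$$\mathcal A=\sup_{z\in\mathbb H}\frac{\big|\log|\Xi(z)/\Xi(i)|-g(z)\big|}{\ell(z)}$$
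*satisfies $\mathbb P(\mathcal A>t)\le Ce^{-ct}$.*

*Proof.* Fix $p>d+1$ as in Section 2.3. Dividing $\Xi_0$ by finitely many of its linear factors, we obtain a function $\Xi_1$ with
$$|\Xi_1(z)|\le C\langle z\rangle^{-p-1-p/\beta}e^{g(z)}.\tag{3.2}$$
List its zeros $a_1,a_2,\dots$ by increasing modulus, and put $G_N=\Xi_1/\prod_{j\le N}(z-a_j)$. Let $\mathbb P^{(N)}$ be the law of $\Xi=G_N\prod_{j\le N}(z-x_j)$ under the density (2.3) on $\mathbb R^N$ built from $G_N$. This density is integrable by (3.2). Multiply $\Xi$ by a constant so that the integral in $\Lambda$ equals $1$.

*Upper bound.* Let $F(\zeta)=\Xi(\zeta)$ in the two-sided case and $F(\zeta)=\Xi(\zeta^2)$ in the one-sided case. For a fixed large $r_0$ we have $\int_{|s|>r_0}|F|^\beta\langle s\rangle^{-C}ds\le C$. Put $B=\max_{[-r_0,r_0]}\log^+|F|$.

The subharmonic function $\log|F|-\operatorname{Im}\theta$ grows at most logarithmically in $\overline{\mathbb H}$. It is therefore bounded by the Poisson integral of $\log^+|F|$. Jensen's inequality gives
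$$\log|F(\zeta)|\le\operatorname{Im}\theta(\zeta)+B\,\omega_0(\zeta)+C\ell(\zeta),$$
where $\omega_0$ is the harmonic measure of $[-r_0,r_0]$. We have $\omega_0\le1/2$ for $|\zeta|\ge r_0$. Averaging over circles of radius $2r_0$ centred on $[-r_0,r_0]$ yields $B\le B/2+C$. Hence $\log|\Xi|\le g+C\ell$.

*Lower bound.* Put $\Xi_2=\Xi_1/(z-a_1)$. The rational function $\Xi_2/\Xi$ vanishes at infinity. By (3.2),
$$\Big|\frac{\Xi_2(z)}{\Xi(z)}\Big|=\Big|\sum_{j\le N}\frac{\Xi_2(x_j)}{\Xi'(x_j)(z-x_j)}\Big|\le\frac{C\Lambda^{1/\beta}M}{\operatorname{Im}z}.$$
Hence $\log|\Xi|\ge g-C\ell-\log^+(\Lambda^{1/\beta}M)$.

*Passage to the limit.* Jensen's formula at $i$ and these two bounds give $M\le C+C\log^+(\Lambda^{1/\beta}M)$. Write $\Lambda=(1+M)Z$. It follows that $M$ and $\mathcal A$ are at most $C(1+\log^+Z)$. Lemma 2.2 gives $\mathbb EZ\le C$, so the tail bound holds for $\mathbb P^{(N)}$, uniformly in $N$.

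If multiple zeros are allowed, the sets $\{\mathcal A\le t\}$ are compact by Montel's theorem. A subsequence of $\mathbb P^{(N)}$ therefore converges, and the limit obeys the same tail bound.

For fixed $I$ and large $N$, the law $\mathbb P^{(N)}$ is invariant under resampling the zeros in $I$ according to (2.3). This resampling is continuous at every $\Xi$ with no zero on $\partial I$. So the limit is invariant whenever the endpoints of $I$ avoid a countable set. The Gibbs property passes to subintervals, and it makes the zeros simple. ∎

### 3.3 Uniqueness: reduction to a finite window

**Theorem 3.2.** *There is only one Gibbs state $\mathbb P_\Theta$ under which $\Xi$ has phase $\Theta$ almost surely.*

Let $\mathbb P$ be such a state. We shall approximate it by measures that do not depend on $\mathbb P$. Let $L\to\infty$ and put
$$\lambda=\log L,\quad R=\lambda^4,\quad\delta=\lambda^{-24},\quad r=L^{1/4},\quad b_k=(1+k\delta)L,\quad J=\{j:|\gamma_j|\le L\}.$$
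Let $\Omega=(-b_4,b_4)$ in the two-sided case and $\Omega=(-r,b_4)$ in the one-sided case. In the one-sided case, ranges such as $b_4<|s|<b_5$ refer to $s>0$ only. Near the ends of the window, a shift by $O(R)$ labels moves a point by $o(\delta L)$.

For a family $x=(x_j)$ indexed by some set of labels, define its displacement
$$D_x(s)=\sum_j\big(1_{\gamma_j\le s}-1_{x_j\le s}\big).$$
We write $D$ for the displacement of all the zeros, labelled increasingly, and $\xi=(x_j)_{j\notin J}$ for the exterior zeros. Let $G_\xi=\Xi/\prod_{j\in J}(z-x_j)$. By (2.5), two exterior configurations satisfy
$$\frac{G_{\xi'}'}{G_{\xi'}}(z)-\frac{G_\xi'}{G_\xi}(z)=\int\frac{D_{\xi'}(s)-D_\xi(s)}{(s-z)^2}\,ds.\tag{3.3}$$
Let $I_\xi$ be the gap of $\xi$ that receives the labels in $J$. Let $\mu_\xi$ be the measure with density $|\Delta|^\beta\prod|G_\xi(x_j)|^\beta w(x_j)$ on increasing families $(x_j)_{j\in J}$ in $I_\xi$.

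We use the operator
$$\mathcal Lf(x)=\mathrm{p.v.}\!\int\frac{f(s)-f(x)}{(s-x)^2}\,ds.$$
For absolutely continuous $f$ with compact support, it equals $\mathrm{p.v.}\int f'(s)(s-x)^{-1}ds$. The Poisson kernel of $\mathcal L$ on $\Omega=(a,b)$ is Riesz's kernel [18]
$$\Pi(x,s)=\frac1{\pi|s-x|}\sqrt{\frac{(b-x)(x-a)}{(s-a)(s-b)}},\qquad x\in\Omega,\ s\notin\overline\Omega.$$
It has total mass one. Extending exterior data to $\Omega$ by $\Pi$ gives a function annihilated by $\mathcal L$ in $\Omega$. Moreover $|\partial_x^k\Pi|\le C_k\,\Pi\operatorname{dist}(x,\partial\Omega)^{-k}$.

**The reference measure.** Let $\mathcal B$ be the box $\{|\mathcal N(x_j)-j|\le R,\ j\in J\}$, and let $\nu$ be the normalized restriction of $\mu_\gamma$ to $\mathcal B$. It is well defined for large $L$. On $\mathcal B$ we have
$$|D_x|\le2R,\qquad\sum_{j\in J}\big[U(x_j)-U(\gamma_j)\big]=\int D_xU'\tag{3.4}$$
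for every absolutely continuous $U$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\chi(x)=\chi_0(\tau)$, where $\tau=\lambda^{-1}\log|x|$. The substitution $|s|=|x|e^t$ gives
$$\mathcal L\chi(x)=\frac1{\lambda|x|}\int\frac{\chi_0'(\tau+t/\lambda)-\chi_0'(\tau)}{\sinh t}\,dt,\qquad\text{hence}\quad\|\mathcal L\chi\|_{L^1}\le\frac C\lambda.\tag{3.5}$$
Let $S=-\int D_x\mathcal L\chi$, and let $\nu^u$ be the probability measure proportional to $e^{\beta uS}\nu$.

**Lemma 3.1.** *There is an integer $u_*\in[0,R/20]$ such that $\|\nu^u-\nu^{u_*}\|_{TV}\le C\lambda^{-1/2}$ for all $u\in[u_*,u_*+1]$.*

*Proof.* The convex function $f(u)=\log\int e^{\beta uS}d\nu$ satisfies $|f'|\le CR/\lambda$. Hence $f'(u_*+1)-f'(u_*)\le C/\lambda$ for some integer $u_*$ in the given range. This difference bounds the relative entropy of $\nu^u$ with respect to $\nu^{u_*}$. Pinsker's inequality concludes. ∎

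**The labels.** In the one-sided case the labels are fixed. Lemma 3.1 is then not needed, and we set $u=u_*=0$. In the two-sided case, a shift of the labels adds an integer to $D$. We choose the unique labelling for which
$$u:=\int_{\Omega^c}\Pi(0,s)D(s)\,ds\in[u_*,u_*+1).$$
This choice depends only on $(n_\Omega,G_\Omega)$.

By Lemma 2.1, the following event $\mathcal G$ has probability tending to one:
$$|D(s)-u_*|\le\log^3(L+|s|)\ \text{ for all }s,\qquad|\mathcal N(x_j)-j-u_*|\le3\lambda^3\ \text{ if }|\gamma_j|\le2L.\tag{3.6}$$
Call $\xi$ *good* if $\mathbb P(\mathcal G\mid\xi)\ge1-\varepsilon_L$. If $\varepsilon_L\to0$ slowly enough, $\xi$ is good with probability tending to one.

For good $\xi$, the conditional law of $(x_j)_{j\in J}$ is proportional to $\mu_\xi$. This follows from the Gibbs property in $\Omega$ in the two-sided case, and in $(-a,b_4)$ with $a\to\infty$ in the one-sided case. From now on we fix a good $\xi$.

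### 3.4 Two barriers

Let $v$ be the extension by $\Pi$ of $D_\xi|_{\Omega^c}$. Let $\omega$ be the extension of the indicator of $b_4<|s|<b_5$. The formula for $\Pi$ gives
$$|v-u_*|\le C\lambda^3\ \text{ on }\Omega,\qquad\omega(0)\le C\sqrt\delta,\qquad\omega\ge c\ \text{ for }b_{-1}\le|x|<b_4.$$
Put $v^\pm=v\pm C_0\lambda^3\omega$, with $C_0$ so large that
$$\pm(v^\pm-u_*)\ge10\lambda^3\qquad\text{for }b_{-1}\le|x|<b_4.\tag{3.7}$$
Let $u^\pm=v^\pm(0)$ in the two-sided case and $u^\pm=0$ in the one-sided case. Then $|u^\pm-u|\le C\lambda^3\sqrt\delta$.

Let $\eta$ be a smooth cutoff on the scale $\delta L$, with values in $[0,1]$, equal to $1$ on $[-b_2,b_2]$ and to $0$ outside $[-b_3,b_3]$. Define $\phi^\pm=v^\pm\eta(1-\chi)$. These functions are supported in $r\le|x|\le b_3$. They satisfy $\phi^-\le\phi^+$ and $|\phi^\pm|\le R/10$. Define increasing diffeomorphisms $T^\pm$ by
$$\mathcal N\circ(T^\pm)^{-1}=\mathcal N-\phi^\pm.$$
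Then $T^-\le T^+$, and both maps are the identity on $[-r,r]$.

Write $U_f$ for a primitive of $\mathcal Lf$. The barriers are the probability measures
$$\sigma^\pm(dy)\ \propto\ 1_{T^\pm\mathcal B}(y)\,\exp\Big(-\beta\sum_{j\in J}U_{v^\pm\eta}(y_j)\Big)\,\mu_{T^\pm\gamma}(dy).$$

**Lemma 3.2.** *Uniformly in good $\xi$, we have $\|\sigma^\pm-T^\pm_*\nu^{u^\pm}\|_{TV}\le L^{-c}$.*

This is a deterministic change of variables, carried out in Appendix C.

Let $\mu$ be the normalized restriction of $\mu_\xi$ to $T^+\mathcal B$. By (3.6), it is within $\varepsilon_L$ of the conditional law given $\xi$.

**Lemma 3.3.** *In the coordinatewise stochastic order,*
$$\boxed{\ \sigma^-\preceq\mu\preceq\sigma^+.\ }$$

*Proof.* Preston's theorem [20] concerns two probability densities with respect to a product measure on $\mathbb R^n$. It states that if $\rho'(x\vee y)\rho(x\wedge y)\ge\rho'(x)\rho(y)$ for all $x,y$, then $\rho\preceq\rho'$.

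With respect to $\prod w(y_j)dy_j$, our three densities have the form $\prod_{i<j}(y_j-y_i)_+^\beta\prod_jf_j(y_j)$, where each $f_j$ is supported on an interval. Each pair factor satisfies Preston's inequality with itself, being a log-concave function of $y_j-y_i$. To prove $\mu\preceq\sigma^+$, it remains to check two things. The endpoints of the supports of $f_j$ and $f_j^+$ must be ordered, and $f_j^+/f_j$ must be nondecreasing on the intersection of the supports.

Write $T=T^+$. By (3.6) and (3.7),
$$T\gamma_j\ge\xi_j\qquad\text{for }j\notin J\text{ with }|T\gamma_j|\le b_2.\tag{3.8}$$
This orders the endpoints.

Now let $y$ lie in the intersection of the supports. From (3.3) and $\mathcal Lv^+(y)=0$ we get
$$\frac1\beta\Big(\log\frac{f_j^+}{f_j}\Big)'(y)=\int\frac{K(s)\,ds}{(s-y)^2},\qquad K=D_{T\gamma}-D_\xi+v^+(1-\eta),$$
where $D_{T\gamma}$ involves only the exterior labels. The function $K$ vanishes near $y$, and it is nonnegative everywhere:

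- On $[-b_1,b_1]$ we have $\eta=1$, and (3.8) applies.
- For $b_1<|s|<b_4$ we have $D_{T\gamma}\ge\phi^+-1$. Hence $K\ge v^+-1-D_\xi\ge0$ by (3.6) and (3.7).
- At all remaining points, $K=C_0\lambda^3\omega\ge0$.

The proof of $\sigma^-\preceq\mu$ is the same with the inequalities reversed. In that case the two boxes are ordered because $T^-\le T^+$. ∎

### 3.5 End of the proof of Theorem 3.2

Fix $s_1<\dots<s_k$, and take $L$ so large that these points lie in $(-r,r)$. Let $n(s)=\min J-1+\#\{j\in J:x_j\le s\}$. The events $\{n(s_1)\le c_1,\dots,n(s_k)\le c_k\}$ are increasing, and they are unchanged by $T^\pm$. By Lemmas 3.2 and 3.3, their probabilities under $\mu$ and $\nu^u$ differ by at most
$$L^{-c}+\max_\pm\|\nu^{u^\pm}-\nu^u\|_{TV}\le CR\lambda^3\sqrt\delta.$$

Consider an event that prescribes the numbers of zeros in the intervals $(s_l,s_{l+1}]$. The variable $n(s_1)$ takes $O(R)$ values. By inclusion–exclusion, the probabilities of this event under $\mu$ and $\nu^u$ differ by $O(R^2\lambda^3\sqrt\delta)=O(1/\lambda)$.

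By Lemma 3.1 we may replace $\nu^u$ by $\nu^{u_*}$, which depends on neither $\xi$ nor $\mathbb P$. Averaging over $\xi$, we find that the $\mathbb P$-probability of the event is the limit of its $\nu^{u_*}$-probability. This determines the law of the zeros, and (2.5) then determines the law of $\Xi$. ∎

## 4 The case $\beta=2$ and the Lax pair of the Painlevé II hierarchy

Let $\theta$ have degree $d=2m+1$ and a positive leading coefficient. Let $\Sigma_+\subset\mathbb H$ be a smooth simple curve that ends on the rays $\arg z=\pi-\frac\pi{4d}$ and $\arg z=\frac\pi{4d}$. Let $\Sigma_-$ be its complex conjugate, and orient both from left to right. We look for a matrix $\Gamma=I+O(1/z)$, analytic off these curves, with
$$\Gamma_+=\Gamma_-\begin{pmatrix}1&0\\e^{2i\theta}&1\end{pmatrix}\ \text{on }\Sigma_+,\qquad\Gamma_+=\Gamma_-\begin{pmatrix}1&-e^{-2i\theta}\\0&1\end{pmatrix}\ \text{on }\Sigma_-.\tag{4.1}$$

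The matrix $\Psi=\Gamma e^{-i\theta\sigma_3}$ has constant jumps and determinant one. If $t$ is the coefficient of $z$ in $\theta$, it therefore satisfies $\partial_z\Psi=\mathcal D\Psi$ and $\partial_t\Psi=\mathcal R\Psi$, with $\mathcal D$ and $\mathcal R$ polynomial of degrees $2m$ and $1$.

In the symmetric case, where $\theta$ is odd and $m\ge1$, this is the Flaschka–Newell pair of the Painlevé II hierarchy with Hastings–McLeod Stokes data [11, 12]. By [19, Section 4], it is conjugate to the Lax pair of the $(2m,1)$ model.

Let $c_1,c_2$ be the columns of $\Psi$ between the two curves, continued to entire functions. Put $(\psi,\tilde\psi)^T=c_1+c_2$.

**Proposition 4.1.** *Let $\beta=2$. For every weight and every admissible phase, the zeros under $\mathbb P_\Theta$ form a determinantal process with a projection kernel. If $w=1$ and the phase is two-sided, then (4.1) is solvable and the kernel is*
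$$\boxed{\ K_\theta(x,y)=\frac{\tilde\psi(x)\psi(y)-\psi(x)\tilde\psi(y)}{2\pi i\,(x-y)}.\ }$$

*Proof.* Under $\mathbb P^{(N)}$ the free zeros form an orthogonal polynomial ensemble. Its kernel is the projection in $L^2(w\,dx)$ onto the span of the functions $e_j=\Xi_1/(z-a_j)$, $j\le N$. These spaces increase, and the local traces are bounded because $\mathbb EM\le C$. So the kernels converge locally in trace norm to the projection onto $\mathcal H=\overline{\operatorname{span}}\{e_j\}$. This proves the first claim. Now let $w=1$ and $\Theta=\theta$.

*Solvability.* The two curves are at a positive distance from each other. Hence (4.1) reduces to an integral equation of the form identity plus compact, depending analytically on $t$.

Let $(a,b)=O(1/z)$ be a row solution of the homogeneous problem, and put $c=a+be^{2i\theta}$ on $\mathbb R$. Then $b$ and $c$ belong to the Hardy space $H^2_+$, while $a$ and $ce^{-2i\theta}$ belong to $H^2_-$. Hence
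$$\|c\|^2=\langle c,a\rangle+\langle ce^{-2i\theta},b\rangle=0.$$
It follows that $b\,\Xi_1e^{i\theta}=-a\,\Xi_1e^{-i\theta}$. By (3.2) this function lies in $H^2_+\cap H^2_-$, so $a=b=0$. Thus $\Gamma$ exists, and it is continuous and bounded locally uniformly in $t$.

*The kernel reproduces each $e_j$.* Let $\mathbf c=c_2$ in $\mathbb H$ and $\mathbf c=-c_1$ in the lower half-plane. The jumps (4.1) give $\mathbf c=O(e^{-g})$ and $c_1+c_2=O(e^g)$. The function $e_j\mathbf c$ is $O(\langle z\rangle^{-2})$ and jumps by $e_j(c_1+c_2)$ across $\mathbb R$, so it is the Cauchy integral of this jump. Since $\det(c_1+c_2,\mathbf c)=1$, taking the determinant with $(c_1+c_2)(z)$ gives
$$e_j(z)=\int K_\theta(x,z)e_j(x)\,dx.$$

*The kernel belongs to $\mathcal H$.* Let $f$ be entire with $f=O(\langle z\rangle^{-q}e^g)$, where $q$ is a large integer. By (3.1) and (3.2), the series $\sum_jf(a_j)e_j/\Xi_1'(a_j)$ converges in $L^2$ and locally uniformly. Its difference with $f$, divided by $\Xi_1$, is entire and $O(1+|\operatorname{Im}z|^{-C})$, hence bounded. This quotient tends to zero on the imaginary axis, so it vanishes. Thus $f\in\mathcal H$.

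This applies to
$$f(x)=K_{\theta_\epsilon}(x,z)\Big(\frac{\sin(\epsilon x/q)}{\epsilon x/q}\Big)^q,\qquad\theta_\epsilon(x)=\theta(x)-\epsilon x,$$
which tends to $K_\theta(\cdot,z)$ in $L^2$ as $\epsilon\downarrow0$. Hence $K_\theta$ is the reproducing kernel of $\mathcal H$. ∎

## 5 Conclusion and outlooks

In Section 2 we saw that a Gibbs state of finite order selects its own spectral curve. In Section 3 we attached exactly one state to each admissible phase. The tail bound of Theorem 3.1 shows that this state satisfies condition 1 of Definition 2.1. With Proposition 2.1, this proves the main result.

**Theorem 5.1.** *Let $\beta>0$.*

1. *For every weight as in Section 2.1, the extremal Gibbs states on $\mathcal E$ are exactly the finite ensembles $\mathbb P_{N,V}$ and the states $\mathbb P_\Theta$, one for each admissible phase. Every Gibbs state on $\mathcal E$ is a mixture of them.*
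2. *Every positive solution of the loop equations, in the sense of Definition 2.1, is a mixture of the following laws, each of which is itself a positive solution:*
   - *the finite $\beta$-ensembles with polynomial potential;*
   - *the $(2m,1)$ models, one for each real polynomial $\theta$ of degree $2m+1$ with $\theta(0)=0$ and positive leading coefficient;*
   - *the $(4k+1,2)$ models, one for each odd real polynomial $\theta$ of degree $4k+3$ with positive leading coefficient, and their mirror images.*

**Corollary 5.1.** *Under a positive solution, the event that $Y(it)/t^{2k-1/2}$ has a finite nonzero limit as $t\to+\infty$ has probability zero, for every $k\ge1$. In particular, pure gravity $y^2\sim x^3$ has no positive solution. With the hard wall $w=1_{(a,\infty)}$, every one-sided phase with positive leading coefficient has exactly one Gibbs state.*

The last statement is in line with the completion of pure gravity on a half-line proposed for $\beta=2$ in [13].

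Several questions are not treated here. For $w\ne1$ we have classified Gibbs states, and not the solutions of loop equations with poles, which can contain further constants. Functions of infinite order would correspond to infinitely many times. Finally, the $(p,q)$ models with $q\ge3$ satisfy loop equations of higher rank, and it would be interesting to know which of them are positive.

## A Appendix: Loop equations and the Gibbs property

Let the order be less than $2k$. Hadamard's theorem gives
$$Y(z)=Q(z)+(1+z^2)^k\sum_j\frac{\langle x_j\rangle^{-2k}}{z-x_j},\tag{A.1}$$
where $Q$ is a real polynomial of degree less than $2k$.

Put $A=1+\max_{|z-i|\le1/2}|Y|$. The polynomial $Q$ and the value of the sum at $z=i$ are determined linearly by finitely many derivatives of $Y$ at $\pm i$, so they are $O(A)$. Taking the imaginary part of the sum gives $\sum\langle x_j\rangle^{-2k-2}\le CA$. Therefore
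$$n_I\le C_IA,\qquad|Y(z)|\le CA\langle z\rangle^{2k+2}/|\operatorname{Im}z|.\tag{A.2}$$

Let $F=\prod_lY(z_l)$ and $f_j=\Xi''(x_j)/(2\Xi'(x_j))$. Let $\partial_j$ be the derivative that moves $x_j$ and keeps $\Xi/(z-x_j)$ fixed. The expression inside the expectation in (2.2) is meromorphic in $z$. Its only poles are the $x_j$, with polar parts
$$\frac2\beta(\partial_j+\beta f_j)\frac F{z-x_j}.$$

Take a real $\varphi\in C_c^\infty(I)$, with a compactly supported extension $\tilde\varphi$ to $\mathbb C$ such that $\bar\partial\tilde\varphi=O(|\operatorname{Im}z|^3)$. Integrate (2.2) against $\bar\partial\tilde\varphi$. Fubini's theorem applies by (A.2). We find that $P_n$ has no jump across $\mathbb R$, and so is entire, if and only if for all $I$ and $\varphi$
$$\mathbb E[\partial_\varphi F+B_\varphi F]=0,\tag{A.3}$$
where
$$\partial_\varphi=\sum_j\varphi(x_j)\partial_j,\qquad B_\varphi=\sum_j\big(\varphi'(x_j)+\beta\varphi(x_j)f_j\big).$$
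The same integral representation shows that $|B_\varphi|\le CA^2$.

For a Gibbs state, (A.3) is an integration by parts in (2.3). Then $P_n$ is entire, and (A.2) makes it a polynomial.

Conversely, assume (A.3). Let $X$ be a real linear combination of real and imaginary parts of values of $Y$. The function
$$t\mapsto\mathbb E\big[e^{itX}(it\,\partial_\varphi X+B_\varphi)\big]$$
is analytic in a strip around $\mathbb R$, and its Taylor coefficients at $0$ vanish. So (A.3) holds for $F=e^{iX}$.

This identity survives pointwise limits of $(X,\partial_\varphi X)$ along which $|\partial_\varphi X|\le CA$. We may therefore add to $X$ a sum $\sum\varphi_1(x_j)$ with $\varphi_1\in C_c^\infty$, since this sum is an integral of $Y$ against $\bar\partial\tilde\varphi_1$. Using cutoffs equal to $1$ near the support of $\varphi$, we may also add $\sum_{x_j\in I}\varphi_1(x_j)$ for any smooth real $\varphi_1$.

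In particular we may take $X=X_0+X_1$. Here $X_0$ is linear in $n_I$ and in values of $G_I'/G_I$, and $X_1$ is linear in the power sums of the zeros in $I$. Since $\partial_\varphi X_0=0$, uniqueness of Fourier transforms shows that (A.3) holds for $F=e^{iX_1}$ conditionally on $(n_I,G_I)$.

Power sums are coordinates on the open simplex of ordered zeros. By Fourier superposition, the conditional identity holds for all smooth $F$ compactly supported in this simplex. By separability, it holds almost surely for all such $F$ and all $\varphi$ at once.

If $F$ has small support, we can choose $\varphi=1$ near one coordinate and $\varphi=0$ near the others. The identity then says that the conditional law, divided by the density (2.3), has zero gradient as a distribution. The simplex is connected, so this quotient is constant. ∎

## B Appendix: Proof of Theorem 2.1

Let the order of $F$ be less than $2k$, and put $u=\log|F|$.

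**Step 1: bounds near the real axis.** Consider the half-disc of radius $4$ centred at $x\in\mathbb R$, seen from $x+iy$ with $0<y\le2$. The arc has harmonic measure $O(y)$, and the density on the diameter is at most $1/(\pi y)$. Jensen's inequality gives
$$u(x+iy)\le Cy\langle x\rangle^{2k}+C\ell(x+iy).$$
Averaging over discs of radius $\langle x\rangle^{-2k}$ shows that $F$ is polynomially bounded for $|y|\le\langle x\rangle^{-2k}$. By Cauchy's estimate, $F''$ is polynomially bounded on $\mathbb R$. Therefore
$$|F(x)|\ge c\langle x_j\rangle^{-p}|x-x_j|\qquad\text{for }|x-x_j|\le c\langle x_j\rangle^{-C}.\tag{B.1}$$

**Step 2: almost all gaps are unimodal.** This is Laguerre's argument. Keep $n$ consecutive zeros in the sum (A.1) for $F'/F$. The resulting rational function has at most $n+2k-1$ zeros, and it changes sign an odd number of times in each of the $n-1$ gaps. So at most $k$ gaps contain more than one sign change.

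Letting the truncation exhaust the zeros, we see that in all gaps but at most $k$, the function $|F|$ first increases and then decreases. On such a gap $(a,b)$, (B.1) gives
$$|F(x)|\ge c\big(\langle a\rangle\langle b\rangle\big)^{-C}\min(1,x-a,b-x).\tag{B.2}$$

**Step 3: there are finitely many long gaps.** Suppose that infinitely many gaps satisfy $0<a<b/2$. By Step 1 and (B.2), $u=O(\log b)$ on the segment $[0.6b,0.9b]$. On this segment
$$u^{(2k)}(x)=-(2k-1)!\sum_j(x-x_j)^{-2k}.$$
A finite difference of order $2k$ thus gives $\sum_j(1+|x_j|/b)^{-2k}\le C\log b$. By Hadamard's factorization, for $|z|\le b$,
$$u(z)=\operatorname{Re}Q_b(z)+\sum_{|x_j|\le2b}\log\frac{|z-x_j|}b+O(\log b),$$
where $Q_b$ is a real polynomial of degree less than $2k$.

The sum has $O(\log b)$ terms. Each is bounded on the segment and bounded above on the disc. Hence $Q_b=O(\log b)$ on the segment, and therefore on the disc. We obtain $\max_{|z|\le b}|F|\le b^C$ along a sequence $b\to\infty$. So $F$ is a polynomial, which is a contradiction. The same argument applies on the negative axis.

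**Step 4: the phase.** We now have $|F(x)|\ge c\langle x\rangle^{-C}\min(1,\operatorname{dist}(x,\{x_j\}))$ on all of $\mathbb R$. With $s=\min(\beta,1/2)$ and $p'$ large, it follows that $\int e^{s|u|}\langle x\rangle^{-p'}dx<\infty$. Let $\mathcal P$ denote the Poisson integral in $\mathbb H$. By Jensen's inequality,
$$\mathcal P|u|(z)\le\frac1s\log\frac C{\operatorname{Im}z}+\frac{p'}s\log|z+i|\le C\ell(z).$$

The harmonic function $u-\mathcal Pu$ tends to zero at every real point, including the zeros, because $\log|z-x_j|$ is its own Poisson integral. It extends to the plane by odd reflection. Its $L^1$ means on circles grow polynomially, so it equals $\operatorname{Im}\theta$ for a real polynomial $\theta$. This is (2.4). ∎

## C Appendix: Proof of Lemma 3.2

We drop the signs $\pm$ from $v^\pm,u^\pm,\phi^\pm,T^\pm,\sigma^\pm$. Call a function $U$ *negligible* if $\|U'\|_{L^1(-2L,2L)}\le L^{-c}$. By (3.4), $\sum_{j\in J}U(x_j)$ is then constant on $\mathcal B$ up to an error $2RL^{-c}$.

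**The map $T$.** The bounds on $\Pi$ give $|\phi^{(k)}(x)|\le\lambda^C|x|^{-k}$ for $k\le3$. On the support of $\phi$, the function $\mathcal N$ is a polynomial in $x$ or in $\sqrt x$, and $|\mathcal N|\ge cr^{1/2}$. Hence
$$|(T-\mathrm{id})^{(k)}(x)|\le\epsilon\,(r+|x|)^{1-k},\qquad k\le3,\quad\epsilon=\lambda^Cr^{-1/2}.$$
This has three consequences.

1. The function $\log T'$ is negligible.
2. If $|E^{(k)}|\le CR|x|^{-k}$ for $k=1,2$ on $r\le|x|\le b_3$, then $E\circ T-E$ is negligible. This covers $E=\log w$ and, by (3.5), $E=uU_\chi$.
3. The function $q(s,t)=\log\frac{Ts-Tt}{s-t}$ satisfies
$$|\partial_s\partial_tq|\le C\epsilon\,(r+|s|+|t|)^{-2}.\tag{C.1}$$

To prove (C.1), write the difference quotient as an average of $T'$ when $|s-t|\le(r+|s|+|t|)/10$, and differentiate directly otherwise.

**The tilt.** We have $v\eta=\phi+u\chi+e$, where $e=(v-u)\chi$ is supported in $[-\sqrt L,\sqrt L]$. In the two-sided case, $|e'|\le CR/L$. In the one-sided case the exterior data vanish on the left, so $e=0$ for $x\le-r$ and $|e'|\le CR\,(L(x+r))^{-1/2}$ for $x>-r$. In both cases $\|e'\|_{3/2}\le CRL^{-5/12}$.

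On $|x|\le2\sqrt L$ we use Hölder's inequality and the boundedness of the Hilbert transform on $L^{3/2}$. Elsewhere we use $|\mathcal Le|\le C\|e\|_1/x^2$. This gives $\|\mathcal Le\|_1\le CRL^{-1/4}$, so $U_e\circ T$ is negligible. Thus, up to a constant and an error $L^{-c}$,
$$\sum_{j\in J}U_{v\eta}(Tx_j)=\sum_{j\in J}U_\phi(Tx_j)-uS(x).\tag{C.2}$$

**The interaction.** Let $J'=\{j:|\gamma_j|\le3L\}$ and $G=\Xi_0/\prod_{j\in J'}(z-\gamma_j)$. Set $x_j=\gamma_j$ for $j\in J'\setminus J$. Up to a constant and negligible terms, the logarithm of the density of $T^{-1}_*\mu_{T\gamma}$ with respect to $\mu_\gamma$ is $\beta$ times
$$\frac12\sum_{i,j\in J'}q(x_i,x_j)+\sum_{j\in J}\log\Big|\frac{G(Tx_j)}{G(x_j)}\Big|.\tag{C.3}$$
Here the Jacobian, the weight and the diagonal terms $q(x,x)=\log T'(x)$ have been absorbed by points 1 and 2.

The first term of (C.3) equals a constant plus
$$\sum_{j\in J}\sum_{k\in J'}q(x_j,\gamma_k)+\frac12\iint D_x(s)D_x(t)\,\partial_s\partial_tq\,ds\,dt.$$
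By (C.1), the double integral is $O(R^2\lambda\epsilon)$.

Let $\mathcal I=[-3L,3L]$ in the two-sided case and $\mathcal I=[0,3L]$ in the one-sided case. The function $\mathcal N-n_0$ is bounded on $\mathcal I$. By (C.1), replacing the sum over $k$ by $\int_{\mathcal I}q(x_j,t)\,d\mathcal N(t)$ therefore changes it by a negligible function of $x_j$.

Put $E(s)=\log|G(s)|+\int_{\mathcal I}\log|s-t|\,d\mathcal N(t)$. For $r\le|s|\le b_3$, the derivative $\Theta'(s)$ is real. So (2.5) and an integration by parts give
$$E'(s)=\int\frac{h_0-1_{\mathcal I}(\mathcal N-n_0)}{(t-s)^2}\,dt+\Big[\frac{(\mathcal N-n_0)(t)}{s-t}\Big]_{t\in\partial\mathcal I}.$$
The numerator in the integral is bounded, and on $\mathcal I$ it vanishes outside a fixed compact set. Hence $E$ satisfies the hypothesis of point 2.

What remains of (C.3) is the sum over $s=x_j$, $j\in J$, of
$$\int_{\mathcal I}\big[\log|Ts-Tt|-\log|Ts-t|\big]\,d\mathcal N(t)=-\int\log|Ts-t|\,\phi'(t)\,dt=U_\phi(Ts)+\text{const}.$$
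The first equality holds because $T_*d\mathcal N=d\mathcal N-d\phi$. This sum cancels the first term on the right of (C.2).

Therefore the density of $T^{-1}_*\sigma$ with respect to $\nu$ is proportional to $\exp(\beta uS+O(L^{-c}))$, uniformly on $\mathcal B$. This proves the lemma. ∎
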